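# Lower Bounds for Variance Reduced Methods on a Fixed Mini-Batch Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as SVRG-PDFP split the $n$ terms of a finite sum once into blocks of size $b$ and then use only gradients of the block averages. We prove lower bounds for all randomized methods of this kind, valid for a random partition and even for the best one. Let the terms be $L_{\max}$-smooth, let their mean be $L$-smooth, and put $s_*=\min\{b,nL/L_{\max}\}$. In sufficiently high dimension, the worst-case error on convex quadratics after $k\le s_*$ epochs is $\Omega(L_{\max}\|x^*\|^2/(nk\log n))$. In this range the $\mathcal O(1/k)$ rate therefore cannot be accelerated. For unregularized $\mu$-strongly convex quadratics with $L\le L_{\max}/b$ and $\mu\le L_{\max}/(2n)$, freshly sampled batches need $\mathcal O(K)$ epochs, where $K=\sqrt{L_{\max}/(n\mu)}\log(1/\varepsilon)$. We show that the dimension-free complexity with a fixed partition is instead $\min\{K^2,K\sqrt{s_*}\}$, up to one logarithmic factor. The upper bound $K^2$ is attained by sampling the blocks from a Pólya urn. The loss can reach a factor $n^{1/4}$, although on this class it is at most $\mathcal O(\sqrt{\log(nd)})$ in dimension $d$.

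## 1. Introduction.

Many models in machine learning and tomographic imaging have the form

$$\min_{x\in\mathbb R^d}\ f(x)+g(Bx),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$

where each $f_i$ is convex and $L_{\max}$-smooth, $f$ is $L$-smooth, $g$ is convex and $B$ is linear. For large $n$ it is common to divide the data once into blocks $I_1,\dots,I_q$ of size $b=n/q$ and to work with

$$F_j(x)=\frac1b\sum_{i\in I_j}f_i(x),\qquad j=1,\dots,q.\tag{1.2}$$

In tomography a block is a group of views, and in machine learning it is a stored mini-batch. An *epoch* consists of $q$ block gradient evaluations.

Zhu and Zhang [1] combined SVRG [2, 3] with the primal dual fixed point method [4] to solve (1.1) on such a partition. For their method, SVRG-PDFP, they state an $\mathcal O(1/k)$ rate in the general convex case and a linear rate under strong convexity. The step size is of order $\min\{1/L,\,b/L_{\max}\}$. The factor $b$ comes from a variance computation for a uniformly random subset of size $b$, whereas the algorithm draws one of $q$ fixed subsets.

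When a fresh subset is drawn at every step, momentum improves both rates without giving up the factor $b$ [5]. Take $g=0$, let $f$ be $\mu$-strongly convex, and suppose that $L\le L_{\max}/b$ and $\mu\le L_{\max}/(2n)$. Then relative accuracy $\varepsilon$ is reached in $\mathcal O(K)$ epochs, where

$$K=\sqrt{\frac{L_{\max}}{n\mu}}\,\log\frac1\varepsilon .\tag{1.3}$$

This is the order of the standard lower bounds for finite sums [8, 9, 10]. One might expect a well-chosen partition, or a single random one, to do equally well.

The existing theory does not decide this. Analyses of partition sampling [11, 12, 13] give upper bounds in terms of the smoothness constants of the blocks or of the individual terms. Tang et al. [13] also apply the lower bound of [9] to the $q$ block functions. That argument builds the problem after the partition is known, so it does not apply when the data are shuffled first. For randomly distributed data, Lee et al. [14] prove a lower bound of about $\sqrt{L_{\max}/(b\mu)}\log(1/\varepsilon)$ communication rounds. As a bound on block evaluations, this is weaker than $\Omega(K)$ epochs.

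In this paper we show that no partition does equally well in high dimension. Put

$$\theta=\log(eq),\qquad s_*=\min\{b,\ nL/L_{\max}\}.$$

Every method that sees the data only through (1.2) needs $\Omega(\min\{K^2/\theta,\,K\sqrt{s_*}\})$ epochs on some quadratic problem, and one problem is hard for all partitions at once. In the general convex case, no such method improves on the rate $L_{\max}\|x^*\|^2/(nk)$ by more than $\mathcal O(\theta)$ during the first $s_*$ epochs. For quadratic problems with $g=0$ and $L\le L_{\max}/b$, we give algorithms that match both bounds up to the factor $\theta$, in the parameter ranges stated in Section 3. We also show that the dimension-free linear rate stated in [1] cannot hold for any rule for choosing the partition.

Section 2 defines the class of methods and presents the algorithms. Section 3 states the bounds, Section 4 works out three examples, and Section 5 discusses limitations. The proofs are in the Appendix.

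## 2. Algorithm.

Throughout, $n=qb$ with integers $q\ge2$ and $b\ge1$. A *partition* is an ordered tuple $(I_1,\dots,I_q)$ of disjoint $b$-element subsets of $[n]=\{1,\dots,n\}$.

**Definition 2.1.** A *$k$-epoch fixed-partition method* receives a partition and a random seed. It makes at most $kq$ queries $(j,x)$, each answered by $(F_j(x),\nabla F_j(x))$, and returns a point $\hat x$. The queries and the output may be arbitrary measurable functions of the partition, the seed and the earlier answers.

There is no restriction on memory or computation, and no span assumption. The method may know the dimension and all constants of the problem class. SVRG-PDFP is such a method: a full gradient costs $q$ queries and an inner step costs two.

Our algorithms are built from the following stage, which updates a snapshot $\tilde x$ and an auxiliary point $z$. It costs $1+2m/q$ epochs.

> **Stage$(m,\tau)$**
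>
> Compute $\nabla f(\tilde x)$. For $i=1,\dots,m$:
>
> 1. Set $y=(1-\tau)\tilde x+\tau z$ and draw $j\in[q]$ with probability $p_j$.
> 2. Set $\nabla\hat f(y)=\nabla f(\tilde x)+\big(\nabla F_j(y)-\nabla F_j(\tilde x)\big)/(qp_j)$.
> 3. Set $x_i=y-\gamma\nabla\hat f(y)$ and replace $z$ by $z-(\gamma/\tau)\nabla\hat f(y)$.
>
> Replace $\tilde x$ by $\frac1m\sum_{i=1}^mx_i$.

The *uniform rule* is $p_j=1/q$. The *reinforced rule* is the Pólya urn

$$p_j=\frac{1+\nu_j}{q+\nu_1+\dots+\nu_q},\tag{2.1}$$

where $\nu_j$ counts the earlier draws of $j$ in the whole run. The counters are never reset, and full gradients do not change them.

> **Algorithm 1: strongly convex problems**
>
> **Input:** $\gamma>0$ and positive integers $m,T,N$. Set $\tilde x=0$.
>
> Repeat $N$ times: set $z=\tilde x$, then run Stage$(m,\frac2{r+3})$ for $r=1,\dots,T$.
>
> **Output:** $\hat x=\tilde x$.

> **Algorithm 2: general convex problems**
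>
> **Input:** $\gamma>0$, $m=2^J$ and $T\ge1$. Set $\tilde x=z=0$.
>
> Run Stage$(2^r,\frac12)$ for $r=0,\dots,J-1$. Then run Stage$(m,\frac2{r+3})$ for $r=1,\dots,T$.
>
> **Output:** $\hat x=\tilde x$.

The momentum scheme is that of [5, 6], and the doubling stages follow [7]. Spending only a limited stock of data on stochastic steps is an idea of [14, 15]. The new ingredient is rule (2.1) and its analysis.

## 3. Convergence Analysis.

We take $g=0$. Lower bounds for this case apply to every class of problems (1.1) that contains it. Fix constants with $L_{\max}/n\le L\le L_{\max}$.

**Assumption 3.1.** Each $f_i(x)=\frac12x^TH_ix-c_i^Tx$ with $0\preceq H_i\preceq L_{\max}I$. Moreover $H=\frac1n\sum_iH_i\preceq LI$, and $f$ has a minimizer $x^*$.

**Assumption 3.2.** $H\succeq\mu I$ with $\mu>0$.

We measure the error by $R(x)=f(x)-f(x^*)$, which is the measure of [1] when $g=0$. We write $\bar L=L+L_{\max}/b$, and $C$ denotes a universal constant.

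The iterates depend on the blocks already used, so the usual variance bound is not available. The next lemma replaces it for a limited number of steps.

**Lemma 3.3.** *Suppose Assumption 3.1 holds, the partition is uniformly random, and rule (2.1) is used. In each of the first $\lfloor q/2\rfloor$ inner steps of Algorithm 1 or 2,*

$$\mathbb E\|\nabla\hat f(y)-\nabla f(y)\|^2\le6\bar L\,\mathbb E\langle y-\tilde x,H(y-\tilde x)\rangle .$$

*The expectations are over both the partition and the draws.*

### 3.1. Strongly convex problems

**Theorem 3.4.** *Let $0<\mu\le L/2$, $0<s\le s_*$ and $D>0$. Let $k\ge1$ be an integer and let $d\ge45k^2n^{\lceil s\rceil+3}$. For every $k$-epoch fixed-partition method there is a problem on $\mathbb R^d$ that satisfies Assumptions 3.1 and 3.2, has $\|x^*\|=D$, and has the following property. With probability at least $9/10$ over the seed, simultaneously for all partitions,*

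$$R(\hat x)\ \ge\ \frac12\exp\left(-\sqrt{\frac{2n\mu}{L_{\max}}}\Big(\theta\sqrt s+\frac{4k}{\sqrt s}\Big)\right)R(0).\tag{3.1}$$

The hard problem has coordinates attached to small sets of indices. Whatever the partition, some of these sets lie inside one block, and their coordinates have large curvature in that block alone. These coordinates carry a very small share of the initial error, but long steps amplify them. The term $\theta\sqrt s$ accounts for their small share.

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold and the partition is uniformly random. Given $N\ge1$, let*

$$T=\Big\lceil5+\frac{1050N\bar L}{q\mu}\Big\rceil,\qquad m=\Big\lfloor\frac q{2NT}\Big\rfloor,\qquad\gamma=\frac1{24\bar L}.$$

*If $NT\le q/2$, then Algorithm 1 with rule (2.1) uses at most $NT+1$ epochs and satisfies $\mathbb ER(\hat x)\le e^{-N}R(0)$.*

Let $k_d$ be the least number of epochs in which some fixed-partition method achieves $R(\hat x)\le\varepsilon R(0)$, with probability at least $1/2$, on every problem on $\mathbb R^d$ that satisfies Assumptions 3.1 and 3.2.

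**Corollary 3.6.** *Suppose $L\le L_{\max}/b$, $\mu\le L_{\max}/(2n)$ and $0<\varepsilon\le1/4$, and let $K$ be given by (1.3). Then*

$$\frac1{144}\min\Big\{\frac{K^2}\theta,\ K\sqrt{s_*}\Big\}\ \le\ \sup_dk_d\ \le\ C\min\{K^2,\ K\sqrt{s_*}\}.\tag{3.2}$$

*For every $d$ we have $k_d\le CK\sqrt{\log(nd)}$. If $d\ge K^4n^{10}$ and $s_d=\min\{K^2,s_*,\log d\}$, then*

$$\frac{K\sqrt{s_d}}{144\log(en)}\ \le\ k_d\ \le\ CK\sqrt{s_d}.\tag{3.3}$$

*The upper bounds use a uniformly random partition. The lower bounds hold even if the partition is chosen with knowledge of the problem, and they do not need $L\le L_{\max}/b$.*

**Remark 3.7 (Comparison with SVRG-PDFP [1]).** In this setting the rate stated in [1] amounts to $\mathcal O\big(\frac{L_{\max}}{n\mu}\log\frac1\varepsilon\big)$ epochs. If $L_{\max}/(n\mu)\le s_*$ and $\varepsilon\le1/(eq)$, the lower bound in (3.2) is at least $\frac1{144}\frac{L_{\max}}{n\mu}\log\frac1\varepsilon$. In this range no dimension-free acceleration is possible.

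**Remark 3.8 (Comparison with known bounds).** For a random partition, the earlier dimension-free bounds known to us are $\Omega(K)$ and $\mathcal O(K\sqrt{s_*})$. When $K\ge\theta\sqrt{s_*}$, (3.2) closes this gap up to a constant. When $\theta\ll K\ll\sqrt{s_*}$, it improves both sides.

### 3.2. General convex problems

**Theorem 3.9.** *Let $k\ge1$, $D>0$, $s=\min\{s_*,4k/\theta\}$ and $d\ge45k^2n^{\lceil s\rceil+3}$. For every $k$-epoch fixed-partition method there is a problem on $\mathbb R^d$ satisfying Assumption 3.1, with a unique minimizer of norm $D$, such that*

$$R(\hat x)\ \ge\ \frac{L_{\max}D^2}{1400\,n}\min\Big\{\frac4{\theta k},\ \frac{s_*}{k^2}\Big\}$$

*with probability at least $9/10$, simultaneously for all partitions.*

**Theorem 3.10.** *Suppose Assumption 3.1 holds and the partition is uniformly random. Let $1\le T\le q/4$, let $m$ be the largest power of two not exceeding $q/(4T)$, and let $\gamma=1/(24\bar L)$. Then Algorithm 2 with rule (2.1) uses at most $T+\log_2q$ epochs, and*

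$$\mathbb ER(\hat x)\le\frac{576\,\bar L\|x^*\|^2}{qT}.\tag{3.4}$$

*If $L\le L_{\max}/b$ and $k\ge8\log_2q$, some $k$-epoch fixed-partition method satisfies*

$$\mathbb ER(\hat x)\le\frac{CL_{\max}\|x^*\|^2}n\min\Big\{\frac1k,\ \frac{s_*}{k^2}\Big\}.\tag{3.5}$$

Table 1 collects the dimension-free bounds, without constants, under the hypotheses of (3.2) and (3.5).

**Table 1.** Summary of the bounds. Errors are in units of $L_{\max}\|x^*\|^2/n$.

| Batches | Bound | Strongly convex: epochs | General convex: error |
|---|---|---|---|
| Fresh | known upper | $K$ | $1/k^2$ |
| Fixed | known upper | $K\sqrt{s_*}$ | $s_*/k^2$ |
| Fixed, random | new upper | $\min\{K^2,K\sqrt{s_*}\}$ | $\min\{1/k,\ s_*/k^2\}$ |
| Fixed, chosen by any rule | new lower | $\min\{K^2/\theta,K\sqrt{s_*}\}$ | $\min\{1/(\theta k),\ s_*/k^2\}$ |

## 4. Examples.

### 4.1. The variance bound.

The variance lemma of [1] can fail for every partition, already in dimension $n+1$. Let $q$ be even, let $f_i(x)=\frac12(x_0+x_i)^2$, and take $\tilde x=x^*=0$. Given a partition, put $x_0=0$, put $x_i=1$ on half of the blocks, and put $x_i=-1$ on the others.

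The zeroth coordinate of each $\nabla F_j(x)$ is $\pm1$, while that of $\nabla f(x)$ is $0$. The variance of the SVRG estimator is therefore at least $1$. Since $L_{\max}=2$ and $R(x)=1/2$, the bound stated in [1] is $\mathcal O(1/b)$.

### 4.2. The linear rate.

Take $b=q=\sqrt n$, $L_{\max}=1$, $L=1/b$, $\mu=1/(2n)$, $g=0$ and $B=I$. The corollary for $BB^T=I$ in [1] states the contraction factor

$$\frac1{\mu\gamma(1-\gamma M)m}+\frac{(m+1)\gamma M}{(1-\gamma M)m},\qquad M\le\frac{16}b,$$

per outer iteration. With $\gamma=b/160$ and $m=2000q$ this factor is at most $0.4$, and an outer iteration costs $4001$ epochs. Thus $\mathcal O(\ell)$ epochs would suffice, where $\ell=\log(1/\varepsilon)$.

By (3.2), however, $\Omega(\ell\min\{\ell/\theta,\sqrt b\})$ epochs are necessary in high dimension. These statements conflict once $b$ and $\ell/\theta$ are large. Hence the stated rate cannot be recovered by a different proof, a different partition, or a different fixed-partition method.

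### 4.3. A loss of order $n^{1/4}$.

Keep $b=q=\sqrt n$ and $L=L_{\max}/b$. Take $\varepsilon=1/4$ and $L_{\max}/\mu\ge n^{3/2}\theta^2$. Then $K\ge\theta\sqrt{s_*}$, so the dimension-free complexity with a fixed partition is $\Theta(Kn^{1/4})=\Theta(\sqrt{L/\mu})$ epochs. This is the cost of the accelerated full gradient method. Fresh batches of the same size are faster by a factor of order $n^{1/4}$.

## 5. Discussions and Conclusion.

In high dimension, a method that only sees the averages of fixed blocks cannot combine acceleration with the full mini-batch gain. For unregularized quadratics in the ranges of Corollary 3.6 and Theorem 3.10, we have determined the resulting complexity up to a logarithmic factor.

The results have three limitations.

- On this quadratic class, a loss that is polynomial in $n$ requires superpolynomial dimension. Our bounds restrict dimension-free guarantees, and they do not predict a slowdown in the experiments of [1].
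- The lower bounds do not cover methods that use individual gradients within a block, proximal maps of the blocks, or several partitions.
- The new upper bounds use the quadratic structure and $g=0$. We do not know whether they extend to all of (1.1), or whether the factor $\theta$ in (3.2) can be removed.

## Appendix.

For a $b$-element set $S$, write $H_S=\frac1b\sum_{i\in S}H_i$. A vector-valued function of $S$ has *degree at most $\nu$* if it is a polynomial of degree at most $\nu$ in the indicators $\mathbf 1[i\in S]$. The first lemma combines a replace-one stability argument, as in [21], with the classical spectrum of the Bernoulli–Laplace chain [22].

**Lemma A.1.** *Suppose Assumption 3.1 holds. Let $\Gamma\subset[n]$ with $|\Gamma|\ge b+n/2$, and let $S$ be a uniformly random $b$-element subset of $\Gamma$. If $u(S)$ has degree at most $\nu$, then*

$$\mathbb E\|H_Su\|^2\le4(\nu+1)\bar L\,\mathbb E\langle u,H_Su\rangle .$$

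*Proof.* Pick $i$ uniformly from $S$ and put $A=S\setminus\{i\}$. Given $A$, the index $i$ is uniform on $\Gamma\setminus A$. This set has $n'=|\Gamma|-b+1\ge n/2\ge b$ elements, so $\mathbb E[H_i\mid A]\preceq(n/n')H\preceq2LI$.

The operator $\mathcal K\phi=\mathbb E[\,\mathbb E[\phi\mid A]\mid S]$ is self-adjoint on functions of $S$. Let $\chi_E(S)=\mathbf 1[E\subset S]$, where $E\subset\Gamma$ and $|E|=h$. Then

$$\mathbb E[\chi_E(S)\mid A]=\Big(1-\frac h{n'}\Big)\chi_E(A)+\frac1{n'}\sum_{l\in E}\chi_{E\setminus\{l\}}(A),\qquad\mathbb E[\chi_E(A)\mid S]=\Big(1-\frac hb\Big)\chi_E(S).$$

Thus $\mathcal K\chi_E=\lambda_h\chi_E$ plus terms of lower degree, where $\lambda_h=(1-h/b)(1-h/n')\ge1-2h/b$. The functions of degree at most $r$ form an invariant subspace, which is annihilated by $\prod_{h=0}^r(\mathcal K-\lambda_h)$. All eigenvalues of $\mathcal K$ on this subspace are therefore at least $1-2r/b$.

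Apply this to the coordinates of $v=H_Su$, which has degree at most $r=\nu+1$. With $\bar v=\mathbb E[v\mid A]$,

$$\mathbb E\|v-\bar v\|^2=\mathbb E\|v\|^2-\mathbb E\langle v,\mathcal Kv\rangle\le\frac{2r}b\,\mathbb E\|v\|^2 .$$

Consequently

$$\mathbb E\langle v,H_Sv\rangle=\mathbb E\langle v,H_iv\rangle\le2\,\mathbb E\langle\bar v,H_i\bar v\rangle+2L_{\max}\mathbb E\|v-\bar v\|^2\le4\Big(L+\frac{rL_{\max}}b\Big)\mathbb E\|v\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\big(\mathbb E\|v\|^2\big)^2=\big(\mathbb E\langle u,H_Sv\rangle\big)^2\le\mathbb E\langle u,H_Su\rangle\cdot4r\bar L\,\mathbb E\|v\|^2,$$

and the claim follows. ∎

**Proof of Lemma 3.3.** Consider inner step $t\le q/2$ of the run, and let $u=y-\tilde x$. Condition on the $t-1$ labels drawn earlier. They are independent of the partition.

Fix $j\in[q]$, and condition also on every block $I_{j'}$ with $j'\ne j$ whose label has been drawn. Then $I_j$ is a uniformly random $b$-element subset of the set $\Gamma$ of remaining indices, and $|\Gamma|\ge n-b(t-1)\ge b+n/2$.

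The affine map $\nabla f$ does not depend on the partition. Each earlier step with a label other than $j$ is an affine map of the iterates that is fixed by the conditioning. Each earlier step with label $j$ raises their degree in $I_j$ by at most one. So $u$ has degree at most $\nu_j$ in $I_j$. Apply Lemma A.1 and average over the other blocks to get

$$\mathbb E\|H_{I_j}u\|^2\le4(1+\nu_j)\bar L\,\mathbb E\langle u,H_{I_j}u\rangle .$$

Since $\frac1q\sum_jH_{I_j}=H$, the estimator is unbiased given the partition and the past. Its variance is at most the second moment of $H_{I_j}u/(qp_j)$. By (2.1),

$$\mathbb E\|\nabla\hat f(y)-\nabla f(y)\|^2\le\frac{q+t-1}{q^2}\sum_j\frac{\mathbb E\|H_{I_j}u\|^2}{1+\nu_j}\le\frac{6\bar L}q\sum_j\mathbb E\langle u,H_{I_j}u\rangle=6\bar L\,\mathbb E\langle u,Hu\rangle .$$

Averaging over the earlier labels completes the proof. ∎

The lower bound needs two more lemmas. The first uses the classical argument behind Szegő's extremal theorem [23].

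**Lemma A.2.** *Let $a,s>0$ and let $Q\ge1$ be an integer. There are at most $2Q+2$ points $t_r\in[0,s]$, with weights $w_r>0$ summing to one, such that*

$$\sum_rw_re^{-\theta t_r}P(t_r)^2\ge\exp\big(-\theta\sqrt{as}-4h\sqrt{a/s}\big)$$

*for every integer $0\le h\le Q$ and every real polynomial $P$ of degree at most $h$ with $P(-a)=1$.*

*Proof.* The function $t(z)=\frac s4(2-z-z^{-1})$ maps the unit circle onto $[0,s]$. Put $\delta=2\operatorname{arsinh}\sqrt{a/s}\le2\sqrt{a/s}$ and $\rho=e^{-\delta}$, so that $t(\rho)=-a$. Let $\pi$ be the Poisson probability measure on the circle with pole $\rho$. Since $\int z\,d\pi=\rho$,

$$\int t\,d\pi=\frac s2(1-\rho)\le\sqrt{as}.$$

The function $z^hP(t(z))$ is a polynomial in $z$, so the logarithm of its modulus is subharmonic. Hence $\int\log|P(t)|\,d\pi\ge\log|\rho^hP(-a)|=-h\delta$. Jensen's inequality gives

$$\int e^{-\theta t}P(t)^2\,d\pi\ge\exp(-\theta\sqrt{as}-2h\delta).$$

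By Carathéodory's theorem, some probability measure on at most $2Q+2$ points of $[0,s]$ gives the same integrals to the functions $e^{-\theta t}t^l$, $0\le l\le2Q$. This measure has the required property. ∎

Combining a random rotation with repeated eigenvalues to remove the span assumption is a known technique for a single matrix [17, 18, 19, 20]. We use the following form for several oracles.

**Lemma A.3.** *Let $\phi_1,\dots,\phi_q$ be differentiable on $\mathbb R^d$, and let $U$ be a Haar random orthogonal matrix. Suppose a deterministic method makes $Q<d/2$ queries $(j_l,x_l)$ to the functions $\phi_j(U\,\cdot)$ and returns $x_{Q+1}$. Put $h_l=\nabla\phi_{j_l}(Ux_l)$. On an enlarged probability space there are independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{Q+1}$ such that, almost surely,*

$$Ux_l\in\operatorname{span}\{\zeta_1,\dots,\zeta_l,h_1,\dots,h_{l-1}\},\qquad1\le l\le Q+1.$$

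*Proof.* We use a standard consequence of Haar invariance. Suppose $U$ is uniform among the orthogonal maps with prescribed values on a subspace. After conditioning on $U\xi$ or on $U^Th$, for a known vector $\xi$ or $h$, it is uniform among the maps that also satisfy this constraint.

We construct unit vectors $\xi_l$ and the vectors $\zeta_l$ recursively. Let $E_l=\operatorname{span}\{\xi_i,U^Th_i:i<l\}$, and let $\mathcal F_l$ be generated by $(U\xi_i,\zeta_i,U^Th_i)_{i<l}$. The induction hypothesis has three parts:

- $\mathcal F_l$ determines all earlier answers, the subspace $E_l$ and the restriction of $U$ to $E_l$;
- given $\mathcal F_l$, the matrix $U$ is uniform subject to that restriction;
- $UE_l\subset\operatorname{span}\{\zeta_i,h_i:i<l\}$.

Since $\dim E_l\le2Q<d$, there is an $\mathcal F_l$-measurable unit vector $\xi_l\perp E_l$ with $x_l\in E_l+\mathbb R\xi_l$. Given $\mathcal F_l$, the vector $U\xi_l$ is uniform on the unit sphere of $(UE_l)^\perp$. Let $\Pi$ be the projection onto $UE_l$, take a new independent standard Gaussian vector $\eta_l$, and put

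$$\zeta_l=\Pi\eta_l+\|(I-\Pi)\eta_l\|\,U\xi_l .$$

Then $\zeta_l$ is standard Gaussian given $\mathcal F_l$. Almost surely, both $U\xi_l$ and $Ux_l$ lie in $UE_l+\mathbb R\zeta_l$.

Now condition on $U\xi_l$ and $\zeta_l$. Given $U\xi_l$, the vector $\zeta_l$ carries no further information about $U$. This determines $Ux_l$, the function value and $h_l$. Finally condition on the returned gradient $U^Th_l$. The induction hypothesis then holds for $l+1$. ∎

**Proof of Theorem 3.4.** Put $Q=kq$, $\Lambda=L_{\max}/2$, $a=n\mu/\Lambda$ and $M=15kn^2$. We may assume that the method makes exactly $Q$ queries.

*Step 1: the problem.* As in high-dimensional overfitting examples [16], we provide coordinates for every possible outcome of the sampling. Take $(t_r,w_r)$ from Lemma A.2 and set $\sigma_r=\max\{1,\lceil t_r\rceil\}\le\lceil s\rceil\le b$. Let

$$\mathcal A=\{(r,S):S\subset[n],\ |S|=\sigma_r\}.$$

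Then $|\mathcal A|\le3Qn^{\lceil s\rceil}$, so $M|\mathcal A|\le d$. Split $x\in\mathbb R^d$ into pieces $x_\alpha\in\mathbb R^M$, $\alpha\in\mathcal A$, and a remainder. Fix a unit vector $\mathbf e\in\mathbb R^M$. For $\alpha=(r,S)$, define $\beta_\alpha>0$ by

$$\frac{\Lambda(a+t_r)}{2n}\,\beta_\alpha^2=\frac{R_0w_r}{\binom n{\sigma_r}},$$

where $R_0>0$ is chosen so that $\sum_\alpha\beta_\alpha^2=D^2$. Let

$$f_i^0(x)=\frac\mu2\|x\|^2+\sum_{\alpha=(r,S):\,i\in S}\frac\Lambda{\sigma_r}\Big(\frac{t_r}2\|x_\alpha\|^2-(a+t_r)\beta_\alpha\langle\mathbf e,x_\alpha\rangle\Big).$$

The Hessian of $f_i^0$ has eigenvalues between $\mu$ and $\mu+\Lambda\le L_{\max}$. The Hessian of the mean equals $\mu$ on the remainder. On the piece $\alpha$ it equals $\Lambda(a+t_r)/n$, which lies between $\mu$ and $\mu+\Lambda s/n\le L$. So Assumptions 3.1 and 3.2 hold.

The minimizer has pieces $\beta_\alpha\mathbf e$ and zero remainder. The error $R^0$ of this problem satisfies $R^0(0)=R_0$ and

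$$R^0(x)\ge R_0\sum_{\alpha=(r,S)}\frac{w_r}{\binom n{\sigma_r}}\Big\|\mathbf e-\frac{x_\alpha}{\beta_\alpha}\Big\|^2.\tag{A.1}$$

The hard problem is $f_i(x)=f_i^0(Ux)$, with $U$ Haar random for now.

*Step 2: the Gaussian directions.* Fix the seed and a partition. Apply Lemma A.3 to the block averages $F_j^0$, and let $Z_\alpha=\operatorname{span}\{(\zeta_l)_\alpha:l\le Q+1\}$. This is a uniformly random $(Q+1)$-dimensional subspace of $\mathbb R^M$.

The squared length of the projection of $\mathbf e$ onto $Z_\alpha$ has the law of $X/(X+Y)$, with independent $X\sim\chi^2_{Q+1}$ and $Y\sim\chi^2_{M-Q-1}$. Since $Q\ge2$,

$$\mathbb P\big(\operatorname{dist}(\mathbf e,Z_\alpha)^2<\tfrac12\big)\le\mathbb Ee^{(X-Y)/4}=3^{(Q+1)/2}(2/3)^{M/2}\le e^{Q-M/5}.$$

Also $Q+\log(10|\mathcal A|q^n)\le4Q+n^2\le M/5$. Hence, outside an event of probability at most $q^{-n}/10$,

$$\operatorname{dist}(\mathbf e,Z_\alpha)^2\ge\tfrac12\qquad\text{for all }\alpha\in\mathcal A.\tag{A.2}$$

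*Step 3: one polynomial for each block.* Call $\alpha=(r,S)$ *private to $j$* if $S\subset I_j$. For such $\alpha$,

$$[\nabla F^0_{j'}(x)]_\alpha=\mu x_\alpha\quad(j'\ne j),\qquad[\nabla F^0_j(x)]_\alpha=\mu x_\alpha+\frac\Lambda b\big(t_rx_\alpha-(a+t_r)\beta_\alpha\mathbf e\big).$$

Let $W_j(h)$ be the set of $x$ for which there is a polynomial $p$ of degree less than $h$ (with $p=0$ if $h=0$) such that

$$x_\alpha-(a+t_r)p(t_r)\beta_\alpha\mathbf e\in Z_\alpha\qquad\text{for every }\alpha=(r,S)\text{ private to }j.$$

The sets $W_j(h)$ are linear subspaces, increase with $h$, and contain every $\zeta_l$. The gradient formulas show that $\nabla F^0_{j'}$ maps $W_j(h)$ into itself for $j'\ne j$, and that $\nabla F^0_j$ maps it into $W_j(h+1)$.

Let $Q_j$ be the number of queries to block $j$. Lemma A.3 and induction on the queries give $U\hat x\in W_j(Q_j)$. For the corresponding $p$, put $P_j(t)=1-(a+t)p(t)$. Then $\deg P_j\le Q_j$ and $P_j(-a)=1$. By (A.2),

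$$\big\|\mathbf e-(U\hat x)_\alpha/\beta_\alpha\big\|^2\ge\tfrac12P_j(t_r)^2\qquad\text{for every }\alpha=(r,S)\text{ private to }j.\tag{A.3}$$

*Step 4: counting private sets.* For $1\le\sigma\le b$,

$$\frac{\binom b\sigma}{\binom n\sigma}\ge q^{-\sigma}\prod_{i=1}^{\sigma-1}\Big(1-\frac ib\Big)\ge q^{-\sigma}e^{-(\sigma-1)}=\frac1qe^{-\theta(\sigma-1)}.$$

The second inequality is trivial for $\sigma=1$. For $\sigma\ge2$ the factors decrease with $i$, so their geometric mean is at least its value for $\sigma=b$, namely $(b!/b^b)^{1/(b-1)}\ge1/e$.

No piece is private to two blocks, and $\sigma_r-1\le t_r$. Combining (A.1), (A.3) and Lemma A.2 gives

$$\frac{R(\hat x)}{R_0}\ge\frac1{2q}\sum_{j=1}^q\sum_rw_re^{-\theta t_r}P_j(t_r)^2\ge\frac1{2q}\sum_{j=1}^qe^{-\theta\sqrt{as}-4Q_j\sqrt{a/s}}\ge\frac12e^{-\theta\sqrt{as}-4k\sqrt{a/s}}.$$

The last step uses convexity and $\sum_jQ_j=kq$. Since $a=2n\mu/L_{\max}$, this is (3.1).

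*Step 5: all partitions at once.* For a fixed seed and partition, failure of (3.1) is an event in $U$ of probability at most $q^{-n}/10$. There are at most $q^n$ partitions. A union bound and Fubini's theorem give one matrix $U$ with the stated property. ∎

The next lemma is the usual estimate for accelerated SVRG (compare [5, 6, 7]). We include its proof because our variance bound holds only in total expectation.

**Lemma A.4.** *Suppose Assumption 3.1 holds, $H\preceq\mathcal LI$ and $\gamma=1/(4\mathcal L)$. Suppose that every inner step satisfies*

$$\mathbb E\|\nabla\hat f(y)-\nabla f(y)\|^2\le\mathcal L\,\mathbb E\langle y-\tilde x,H(y-\tilde x)\rangle.\tag{A.4}$$

*Then the output of Algorithm 2 satisfies*

$$\mathbb ER(\hat x)\le\frac{12\mathcal L\|x^*\|^2}{mT^2}.\tag{A.5}$$

*Under Assumption 3.2, the output of Algorithm 1 satisfies*

$$\mathbb ER(\hat x)\le\Big[\frac8{T^2}\Big(1+\frac{2\mathcal L}{\mu m}\Big)\Big]^NR(0).\tag{A.6}$$

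*Proof.* Consider one inner step. Write $G=\nabla f(y)$ and $u=y-\tilde x$. Let $V$ be the left side of (A.4), and let $z^+$ be the new value of $z$. Unbiasedness and $\gamma\mathcal L\le1$ give

$$\mathbb ER(x_i)\le\mathbb ER(y)-\frac\gamma2\mathbb E\|G\|^2+\frac\gamma2V,$$

$$\frac{\tau^2}{2\gamma}\mathbb E\big(\|z^+-x^*\|^2-\|z-x^*\|^2\big)=-\tau\,\mathbb E\langle G,z-x^*\rangle+\frac\gamma2\big(\mathbb E\|G\|^2+V\big).$$

We have $\tau(z-x^*)=\tau(y-x^*)+(1-\tau)u$. Moreover $\langle G,y-x^*\rangle\ge R(y)$ and $\langle G,u\rangle=R(y)-R(\tilde x)+\frac12\langle u,Hu\rangle$. Since $\tau\le1/2$,

$$\tau\langle G,z-x^*\rangle\ge R(y)-(1-\tau)R(\tilde x)+\tfrac14\langle u,Hu\rangle .$$

Combining these relations with $\gamma V\le\frac14\mathbb E\langle u,Hu\rangle$ yields

$$\mathbb ER(x_i)+2\mathcal L\tau^2\,\mathbb E\big(\|z^+-x^*\|^2-\|z-x^*\|^2\big)\le(1-\tau)\,\mathbb ER(\tilde x).$$

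Sum over a stage and use convexity. With primes denoting the values at the end of the stage,

$$\frac m{\tau^2}\mathbb ER(\tilde x')+2\mathcal L\,\mathbb E\|z'-x^*\|^2\le\frac{(1-\tau)m}{\tau^2}\mathbb ER(\tilde x)+2\mathcal L\,\mathbb E\|z-x^*\|^2.\tag{A.7}$$

In Algorithm 2, and within each repetition of Algorithm 1, the coefficient $(1-\tau)m/\tau^2$ of a stage is at most the coefficient $m/\tau^2$ of the preceding stage. Equality holds when the length doubles with $\tau=1/2$. For the other stages the claim is $(r+1)(r+3)\le(r+2)^2$. Thus (A.7) telescopes.

In Algorithm 2 the first stage has length one and $\tau=1/2$. Hence

$$\tfrac14mT^2\,\mathbb ER(\hat x)\le2R(0)+2\mathcal L\|x^*\|^2\le3\mathcal L\|x^*\|^2,$$

which is (A.5). For a repetition of Algorithm 1 that starts at $w$ and ends at $w'$,

$$\tfrac14mT^2\,\mathbb ER(w')\le2m\,\mathbb ER(w)+2\mathcal L\,\mathbb E\|w-x^*\|^2\le(2m+4\mathcal L/\mu)\,\mathbb ER(w).$$

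This gives (A.6). ∎

We also use Lemma A.4 with the uniform rule. If a given partition satisfies $H_{I_j}\preceq\mathcal LI$ for all $j$, then $H\preceq\mathcal LI$ and $\frac1q\sum_j\|H_{I_j}u\|^2\le\mathcal L\langle u,Hu\rangle$. So (A.4) holds at every step.

**Proof of Theorem 3.5.** There are $NT$ full gradients and $NTm\le q/2$ inner steps, which gives the stated cost. By Lemma 3.3, Lemma A.4 applies with $\mathcal L=6\bar L$. Since $m\ge q/(4NT)$, the bracket in (A.6) is at most

$$\frac1{T^2}\Big(8+\frac{384N\bar LT}{q\mu}\Big).$$

This is at most $1/e$, because $T^2\ge25+1050N\bar LT/(q\mu)$, $8e<25$ and $384e<1050$. ∎

**Proof of Corollary 3.6.** Write $\ell=\log(1/\varepsilon)$. The hypotheses give $\mu\le L/2$ and $K\ge\ell>1$.

*Lower bounds.* Suppose a $k$-epoch method succeeds with probability at least $1/2$, in a dimension where Theorem 3.4 applies. Then success and (3.1) occur together with positive probability. Since $\ell-\log2\ge\ell/2$,

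$$\theta\sqrt s+\frac{4k}{\sqrt s}\ge\frac K{2\sqrt2}\ge\frac K3 .$$

If $\sqrt s\le K/(6\theta)$, it follows that $k\ge K\sqrt s/24$. Taking $\sqrt s=\min\{K/(6\theta),\sqrt{s_*}\}$ and $d$ large proves the lower bound in (3.2).

For (3.3), take $s=\min\{K^2/(36\theta^2),\ s_*,\ \log d/(2\log n)\}$, and suppose that $k<K\sqrt s/24$. Then

$$45k^2n^{\lceil s\rceil+3}\le K^2n^5\cdot n^s\le\sqrt d\cdot\sqrt d .$$

So Theorem 3.4 applies and gives a contradiction. It remains to note that $\sqrt s\ge\sqrt{s_d}/(6\log(en))$.

*Upper bounds.* Let $N=\lceil\log(4/\varepsilon)\rceil$. By Markov's inequality, $\mathbb ER(\hat x)\le e^{-N}R(0)$ gives success with probability at least $3/4$. We take the best of four methods.

(a) Nesterov's method satisfies $R(x_k)\le2(1-\sqrt{\mu/L})^kR(0)$ after $k$ full gradients [24]. It needs $\mathcal O(K\sqrt{nL/L_{\max}})$ epochs.

(b) Suppose all $H_{I_j}\preceq\mathcal LI$. Run Algorithm 1 with the uniform rule, $\gamma=1/(4\mathcal L)$, $m=q$ and $T=\lceil5+7\sqrt{\mathcal L/(q\mu)}\rceil$. The bracket in (A.6) is at most $1/e$, and the cost is $3NT$ epochs. The choice $\mathcal L=L_{\max}$ gives $\mathcal O(K\sqrt b)$.

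(c) For a uniformly random $b$-element set $S$, the matrix Chernoff bound without replacement [25, Theorem 2.2] implies

$$\mathbb P\big(\lambda_{\max}(H_S)\ge u\big)\le d\,2^{-bu/L_{\max}}\qquad\text{for }u\ge6L.$$

So with probability at least $3/4$, the hypothesis of (b) holds with $\mathcal L=6L+L_{\max}\log_2(4qd)/b$. This gives success with probability at least $1/2$ in $\mathcal O(K\sqrt{\log(nd)})$ epochs. For $d\ge n$ this is $\mathcal O(K\sqrt{\log d})$.

(d) In Theorem 3.5 we have $NT=\mathcal O(K^2)$, because $\bar L\le2L_{\max}/b$. If $NT\le q/2$, that theorem gives $\mathcal O(K^2)$ epochs. Otherwise $nL/L_{\max}\le q=\mathcal O(K^2)$, and (a) gives the same bound. ∎

**Proof of Theorem 3.9.** Apply Theorem 3.4 with $\mu=L_{\max}s/(128nk^2)\le L/2$. The exponent in (3.1) is $-(\theta s+4k)/(8k)\ge-1$. Since $R(0)\ge\mu D^2/2$,

$$R(\hat x)\ge\frac{\mu D^2}{4e}=\frac{L_{\max}D^2s}{512e\,nk^2}.$$

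The claim follows from $512e<1400$. ∎

**Proof of Theorem 3.10.** There are fewer than $m+Tm\le q/2$ inner steps, and $J+T\le\log_2q-2+T$ stages. This gives the stated cost. Lemma 3.3 and (A.5), with $\mathcal L=6\bar L$ and $m\ge q/(8T)$, give (3.4).

For (3.5), let $T=\lfloor k/8\rfloor\ge k/16$. Run Algorithm 2 with the uniform rule, $\gamma=1/(4L_{\max})$, and $m$ the largest power of two not exceeding $q$. It uses at most $\log_2q+5T\le k$ epochs, and by (A.5) its expected error is $\mathcal O(bL_{\max}\|x^*\|^2/(nk^2))$. Nesterov's method has error at most $4L\|x^*\|^2/k^2$ [24]. The better of the two gives the term $s_*/k^2$.

If $T\le q/4$, then (3.4) gives the term $1/k$ within $k$ epochs. Otherwise $k>2q\ge s_*$, so $s_*/k^2$ is already the smaller term. ∎
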